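\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\newtheorem*{example}{Counter-Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\VG}{V_{\mathrm{GRA}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Exact Decomposition of Adversarial Value Functions for\\ Windowed Signal Temporal Logic, with Dimension Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

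\begin{document}
\maketitle

\begin{abstract}
Hamilton-Jacobi Reachability (HJR) handles a composite task by reducing its value function to basic ones. With an adversary, exact reductions are known for dual-objective tasks and for multi-stage tasks that obey a monotonicity condition. Nested time windows generally violate that condition. In this work, we give an exact adversarial decomposition for every bounded signal temporal logic formula in which each predicate lies directly under an ``eventually'' or ``always'' window of length at least $\eta>0$. The nesting above these windows is arbitrary. The value is read off from the unique solution of a finite system of reach-avoid equations, with $O(T/\eta)$ real parameters per predicate occurrence on a horizon $T$. We also prove unconditional lower bounds for Lipschitz decompositions built from minima, maxima, negations and reach-avoid values. For a delayed reach-and-avoid task on a three-state linear system, dimension of order $1/\eta$ is necessary at any fixed polynomial rate of approximation. When one window shrinks to a point, no finite decomposition of this kind is exact, in any dimension. Finally, we discuss the consequences for timed dosing requirements.
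\end{abstract}

\section{INTRODUCTION}

Hamilton-Jacobi Reachability (HJR) measures how well a task can be performed by the value of a game between a controller and a disturbance. For the reach, avoid and reach-avoid tasks, this value solves a Hamilton-Jacobi equation on the state space \cite{Mitchell,Fisac,GRA}. A decomposition expresses the value of a harder task through these basic values.

Without an adversary, a broad family of such decompositions is available \cite{Bellman}. Hirsch, Sharpless and Herbert \cite{Dual} proved that two of them survive an adversary, namely those for the reach-always-avoid (RAA) and reach-reach (RR) tasks. They proposed extending the approach to the robustness metrics of signal temporal logic (STL) \cite{Donze}. Two later papers move in this direction. In \cite{GRA}, a task is split at a time that is fixed in advance. In \cite{Mono}, a task is split when a target is reached, provided that postponing the downstream task never makes it easier. The latter result covers any-order tasks, certain sequential tasks, and lattice combinations with a shared constraint.

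Neither rule treats a window whose position is determined by the play. A basic example is ``at some point, stay in the target for one hour.'' Postponing the hour can make it easier, and the adversary may interrupt any number of attempts. Deeply nested STL formulas have been studied through reachability in \cite{Operator}, for systems with no disturbance.

In this work, we decompose such tasks by allowing the basic problems to refer to one another cyclically and to carry time stamps. The resulting theorem contains both theorems of \cite{Dual}. It applies to all bounded STL formulas whose predicates are observed through windows of positive length. We then show that this restriction cannot simply be removed. The counter-examples in \cite{Dual,GRA,Mono} each refute one candidate identity. Our lower bound excludes every finite Lipschitz decomposition made of lattice operations and reach-avoid values, even with auxiliary states.

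Several ingredients come from other fields. Keeping only the first and last occurrence of an event in a short period is a standard device in real-time logic \cite{AFH}. Signals of bounded variability admit deterministic timed monitors \cite{NP}, whereas delayed-response formulas close to our hard task do not \cite{MNP}. Synthesis for metric interval temporal logic is undecidable in general \cite{Hard}. Those results concern Boolean signals and automata, and do not bound the size of a representation of a value function. For that purpose we use the monotone circuit bounds of Alon and Boppana \cite{AB}, which build on Razborov's method.

\textbf{Contributions:} (i) a decomposition theorem for cyclic task graphs with time stamps, under a condition on cycles and pathwise conditions on the payoffs; (ii) an exact adversarial decomposition of every windowed STL formula; and (iii) for a delayed RAA task and the decompositions of Definition \ref{def:dec}, dimension bounds of matching order, together with impossibility at window length zero.

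\textbf{Structure:} Section \ref{sec:setup} fixes the game, and Section \ref{sec:tasks} introduces the timed tasks. The theorems are stated in Section \ref{sec:theory} and applied in Section \ref{sec:apps}. The proofs are in the appendix.

\section{HJR Setup and Background}\label{sec:setup}

\begin{notation}
Bold letters denote functions of time. Along a given path $\bx$ we abbreviate $g(\bx(\tau),\tau)$ to $g(\tau)$. Predicates, payoffs and values lie in $[-1,1]$. This loses no generality, because $\tanh$ commutes with suprema, infima and negation. An empty maximum is $-1$ and an empty minimum is $1$. We write $\clip$ for the projection onto $[-1,1]$, and $v_+=\max\{v,0\}$.
\end{notation}

\subsection{Setup}
On the time interval $[0,T]$, the state in $\R^n$ obeys
\begin{equation}\label{eq:dyn}
\dot\bx(\tau)=f(\bx(\tau),\bu(\tau),\bd(\tau),\tau),
\end{equation}
with measurable inputs $\bu$ and $\bd$ valued in $\mathcal U$ and $\mathcal D$. Our hypotheses are those of \cite{Dual}.

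\begin{assumption}\label{as:1}
The map $f$ is continuous. Uniformly in $(u,d,\tau)$, it is locally Lipschitz and of at most linear growth in $x$.
\end{assumption}
\begin{assumption}\label{as:2}
Both input sets are nonempty compact subsets of Euclidean spaces.
\end{assumption}

A strategy $\sigma$ maps controls on $[t,T)$ to disturbances on $[t,T)$. It is \emph{non-anticipative} if controls that agree a.e.\ on some $[t,s)$ have images that agree a.e.\ on $[t,s)$. Let $\Sigma_t$ be the set of these strategies. Let $\bx_{x,t}^{\bu,\sigma}$ be the resulting trajectory from $(x,t)$, extended as a constant before time $t$.

A payoff $J(\bx,t)$ is a function of a continuous path and a starting time that depends on the path only through its restriction to $[t,T]$. Its value is
\[
V[J](x,t):=\inf_{\sigma\in\Sigma_t}\sup_{\bu}J(\bx_{x,t}^{\bu,\sigma},t).
\]
At $t=T$, this is the payoff of the constant path $x$.

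\subsection{The basic payoffs and values}
Our building block is the generalized reach-avoid (GRA) payoff of \cite{GRA}. For a target $r$, a constraint $q$ and a terminal reward $h$, it is the larger of
\begin{gather*}
\sup_{s\in[t,T]}\min\Big\{r(s),\inf_{\tau\in[t,s]}q(\tau)\Big\}\quad\text{and}\\
\min\Big\{h(\bx(T)),\inf_{\tau\in[t,T]}q(\tau)\Big\}.
\end{gather*}
Its value is denoted $\VG[r,q,h]$. The definition requires no continuity. The reach, avoid and reach-avoid values are $V_{\rm R}[r]=\VG[r,1,-1]$, $V_{\rm A}[q]=\VG[-1,q,1]$ and $V_{\rm RA}[r,q]=\VG[r,q,-1]$.

\section{Composite Tasks: Nested Time Windows}\label{sec:tasks}

\subsection{Payoffs and Value Functions}
A predicate is a continuous function $p(x,t)$, with robustness $\rho_p(s)=p(\bx(s),s)$. Negation, conjunction and disjunction act on robustness as $-$, $\min$ and $\max$. For a compact interval $I\subset[0,\infty)$,
\begin{gather*}
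\rho_{\F_I\varphi}(s)=\max_{\tau\in s+I}\rho_\varphi(\tau),\qquad
\rho_{\G_I\varphi}(s)=\min_{\tau\in s+I}\rho_\varphi(\tau),\\
\rho_{\varphi\Un_I\varphi'}(s)=\max_{\tau\in s+I}\min\Big\{\rho_{\varphi'}(\tau),\min_{[s,\tau]}\rho_\varphi\Big\}.
\end{gather*}
We consider formulas whose evaluation at time $0$ uses only times in $[0,T]$. Let $V_\varphi(x)$ be the value of the payoff $\rho_\varphi(0)$ from $(x,0)$.

\begin{definition}
Let $\eta>0$. A formula is \textbf{$\eta$-windowed} if it is built with the operators above from \emph{atoms} $\F_Ip$ and $\G_Ip$, where $p$ is a predicate and $I$ has length at least $\eta$.
\end{definition}

The intervals above the atoms are unrestricted and may be single points. Push all negations down to the predicates, and let $y_1,\dots,y_A$ be the robustness signals of the atom occurrences. Then
\begin{equation}\label{eq:Phi}
\rho_\varphi(0)=\Phi(y_1,\dots,y_A),
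\end{equation}
where $\Phi$ is a finite nesting of suprema and infima of values $y_j(s)$. In particular, $\Phi$ is nondecreasing and $1$-Lipschitz in the supremum norm.

\subsection{Adversary-free vs. adversarial distinction}
Take $T=3$ and $\eta\in[0,1]$. The \emph{delayed RAA task} is
\begin{equation}\label{eq:task}
\varphi_\eta:=\F_{[0,1]}\big(\F_{[0,\eta]}\,r\wedge\G_{[1,2]}\,q\big).
\end{equation}
For $\eta=0$, the target must be reached at some time $s\le1$ and the constraint must hold on $[s+1,s+2]$. For $\eta>0$, the reach time has a tolerance and the formula is $\eta$-windowed.

Let $Y(z,s)$ be the value of $\min_{[s+1,s+2]}q$ from $(z,s)$. If there is no adversary, exchanging two suprema gives
\begin{equation}\label{eq:oneplayer}
V_{\varphi_0}(x)=\sup_{\bu}\max_{s\in[0,1]}\min\{r(s),Y(s)\}.
\end{equation}
So one reach problem and a one-parameter family of avoid problems suffice. To see the effect of an adversary, consider
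\begin{equation}\label{eq:sys}
\dot\bx_1=\omega_1(\tau)\bu,\quad
\dot\bx_2=\omega_2(\tau)\bd_1,\quad
\dot\bx_3=\omega_2(\tau)\bd_2,
\end{equation}
with all inputs in $[-1,1]$. Here $\omega_1,\omega_2\ge0$ are fixed Lipschitz functions. The first equals $1$ on $[0,1]$, has integral $1$ over $[\frac54,\frac32]$, and vanishes on $[\frac32,3]$. The second is supported in $[1,\frac54]$ and has integral $1$.

\begin{example}
Start \eqref{eq:sys} at the origin, with $r\equiv1$ and $q=\clip(\frac38+x_2(t-2))$. Each window $[s+1,s+2]$ contains $\frac32$ or $\frac52$. An adversary who knows $s$ can therefore force $q\le-\frac18$ in it, so the right side of \eqref{eq:oneplayer} is at most $-\frac18$. However, $\bx_2$ is constant after time $\frac54$. Taking $s=1$ if this constant is nonnegative, and $s=\frac14$ otherwise, shows $V_{\varphi_0}(0)\ge\frac18$.
\end{example}

The controller must keep all of its earlier visits to the target available until the adversary has moved. The next section shows when finitely many time stamps can summarize those visits.

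\section{Theoretical Results}\label{sec:theory}

\subsection{Task graphs with time stamps}

\begin{definition}
A \textbf{task graph} is a finite directed graph on a set $M$ of modes, with the following data.
\begin{itemize}
\item There is a compact set $\Theta\subset[0,T]\times[0,T]^k$ of pairs $(t,\theta)$. The entries of $\theta$ are called \emph{stamps}.
\item Each edge $e$ is a \emph{reward} or a \emph{penalty} edge. It has a continuous \emph{guard} $g_e(x,t)\in[-1,1]$ and a set of stamps that it writes. Replacing these stamps by $t$ turns $\theta$ into $\theta^{e,t}$.
\item Each mode has a terminal reward $h_m(\theta)\in[-1,1]$, which may be discontinuous.
\end{itemize}
If $(t,\theta)\in\Theta$, we require $(t,\theta^{e,t})\in\Theta$ for all $e$ and $(s,\theta)\in\Theta$ for all $s\in[t,T]$. We also impose the \emph{cycle condition}: every directed cycle contains a reward edge and a penalty edge with the same guard.
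\end{definition}

Let $W=(W_m)$ be any family of functions from $\R^n\times\Theta$ to $[-1,1]$. For an edge $e$ into $m'$, put $W^e(x,t,\theta):=W_{m'}(x,t,\theta^{e,t})$. Let $E_m^+$ and $E_m^-$ be the reward and penalty edges that leave $m$. Define
\begin{align*}
\tilde r_m[W]&:=\max_{e\in E_m^+}\min\{g_e,W^e\},&g_m^+&:=\max_{e\in E_m^+}g_e,\\
\tilde q_m[W]&:=\min_{e\in E_m^-}\max\{g_e,W^e\},&g_m^-&:=\min_{e\in E_m^-}g_e,
\end{align*}
and, with $\theta$ held fixed during each game,
\begin{equation}\label{eq:Gamma}
(\Gamma W)_m:=\VG\big[\tilde r_m[W],\tilde q_m[W],h_m\big].
\end{equation}

Now give each mode a payoff $J_m(\bx,t,\theta)$. For fixed $\bx$ and $\theta$, write it as $J_m(t)$, and put $J^e(t):=J_{m'}(\bx,t,\theta^{e,t})$. The payoffs \emph{fit} the graph if they are jointly continuous, for the uniform norm on paths, and the following hold for all paths, all $(t,\theta)\in\Theta$ and all $s\in(t,T]$:
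\begin{gather}
\min\{g_e(t),J^e(t)\}\le J_m(t)\le J^e(t),\quad e\in E_m^+,\label{eq:P1}\\
J^e(t)\le J_m(t)\le\max\{g_e(t),J^e(t)\},\quad e\in E_m^-,\label{eq:P2}\\
\begin{split}
\min\{J_m(s),\min\nolimits_{[t,s]}g_m^-\}&\le J_m(t)\\
&\hspace{-2em}\le\max\{J_m(s),\max\nolimits_{[t,s]}g_m^+\},
\end{split}\label{eq:P3}\\
\min\{h_m,g_m^-(T)\}\le J_m(T)\le\max\{h_m,g_m^+(T)\}.\label{eq:P4}
\end{gather}
These conditions involve single paths and no strategies. Reward edges lead to easier tasks and penalty edges to harder ones, which plays the role of the monotonicity condition in \cite{Mono}.

\begin{theorem}\label{thm:graph}
For every task graph, the following hold.

(a) The system $W=\Gamma W$ has exactly one solution. For every initial family $U$, the iterates $\Gamma^NU$ converge to $W$, uniformly for bounded $x$. If the guards are $L$-Lipschitz in time along all trajectories from $(x,t)$, then the error there is at most $LT/\lfloor N/|M|\rfloor$ for $N\ge|M|$.

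(b) If the payoffs $(J_m)$ fit the graph, then $V[J_m]=W_m$ for every $m$.
\end{theorem}
\begin{proof}See appendix.\end{proof}

The theorems of \cite{Dual} are instances with no stamps and no cycles. For RAA, take three modes with payoffs $\min\{\max r,\min q\}$, $\min q$ and $-1$, where the extrema are over $[t,T]$. Give them terminal rewards $-1$, $1$ and $-1$. A reward edge with guard $r$ joins the first mode to the second, and penalty edges with guard $q$ join both to the third. Then Theorem \ref{thm:graph} reads
\[
V_{\rm RAA}[r,q]=V_{\rm RA}\big[\min\{r,V_{\rm A}[q]\},q\big].
\]
For RR, the modes are the sets of remaining targets, and a reward edge with guard $r_i$ removes target $i$.

\subsection{Windowed formulas}

Let $\varphi$ be $\eta$-windowed, with $A$ atoms as in \eqref{eq:Phi}. Cover $[0,T]$ by $B:=\lceil2T/\eta\rceil$ closed intervals $Z_l$ of length $\eta/2$, and put
\[
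\zeta_l(t):=\max\{-1,\,1-8\dist(t,Z_l)/\eta\}.
\]
A \emph{sensor} is a pair $i=(j,l)$. If atom $j$ is $\F_{I_j}p$, we call $i$ a \emph{goal} and set $g_i:=\min\{p,\zeta_l\}$. If it is $\G_{I_j}p$, we call $i$ a \emph{hazard} and set $g_i:=\max\{p,-\zeta_l\}$.

Each sensor has two stamps, and $\Theta$ is defined by $0\le a_i\le b_i\le t\le T$. A mode gives each sensor the status \emph{new}, \emph{in} or \emph{out}. The sensor's \emph{record} $P_i$ at time $t$ is then $\varnothing$, $[a_i,t]$ or $[a_i,b_i]$, respectively. Each edge changes the status of one sensor $i$ and has guard $g_i$:
\begin{center}
\begin{tabular}{llll}
change & writes & goal & hazard\\\hline
new $\to$ in & $a_i,b_i$ & reward & penalty\\
out $\to$ in & nothing & reward & penalty\\
in $\to$ out & $b_i$ & penalty & reward
\end{tabular}
\end{center}
Every cycle contains the last two changes for some sensor, so the cycle condition holds.

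It remains to specify the terminal rewards. Define the signed overlap of two intervals by
\[
o([a,b],[s_1,s_2]):=\max\{-1,\min\{s_2-a,\,b-s_1\}\},
\]
with $o(\varnothing,\cdot):=-1$. For a family $K=(K_i)$ of closed intervals, possibly empty, let $H(K):=\Phi(\hat y_1,\dots,\hat y_A)$, where
\[
\hat y_j(s):=\pm\max_l\,o(K_{(j,l)},s+I_j).
\]
The sign is $+$ for $\F$-atoms and $-$ for $\G$-atoms. Finally, set $h_m(\theta):=\sgn H(P)$, using the records at time $T$ and $\sgn0:=1$.

\begin{theorem}\label{thm:stl}
Let $\varphi$ be $\eta$-windowed with $A$ atoms. Let $W$ be the unique solution of $W=\Gamma W$ for the graph above, which has $3^{AB}$ modes and $2AB$ stamps. If $m_0$ is the mode in which all sensors are new, then
\[
V_\varphi(x)=W_{m_0}(x,0,0)\qquad\text{for all }x\in\R^n.
\]
\end{theorem}
\begin{proof}See appendix.\end{proof}

To compute $V_\varphi$, one starts from any guess, forms the targets and constraints in \eqref{eq:Gamma}, solves the GRA problems for the original dynamics, and repeats. The size of the graph does not depend on the nesting above the atoms. Because the terminal rewards jump, $W$ may be discontinuous. The proof shows that replacing $\sgn$ by steep ramps gives continuous solutions, which bound $V_\varphi(x)$ from both sides and converge to it.

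\subsection{Limits of decomposition}

We now fix the system \eqref{eq:sys} and the task \eqref{eq:task}. Call $r$ and $q$ \emph{admissible} if they are $1$-Lipschitz for the $\ell^1$ norm on $(x,t)$.

\begin{definition}\label{def:dec}
A \textbf{decomposition of dimension $\kappa$ and size $\Lambda$} is a list of at most $\Lambda$ functions $w_i:\R^\kappa\times[0,T]\to[-1,1]$. Each is obtained from $r$, $q$ and earlier entries in one of three ways:
\begin{enumerate}
\item it is a given function, or $r\circ\pi$ or $q\circ\pi$ for a given map $\pi$;
\item it is $\min\{w_i,w_j\}$, $\max\{w_i,w_j\}$, $-w_i$, the maximum of $w_i$ over one state coordinate ranging in $[-\Lambda,\Lambda]$, or $w_i\circ\pi$ for a given map with $\|\pi(z)\|\le\|z\|+\Lambda$;
\item it is $\VG[w_i,w_j,w_l(\cdot,T)]$ for given auxiliary dynamics on $\R^\kappa$.
\end{enumerate}
The steps and all given objects are independent of $r$ and $q$. Every entry must be $\Lambda$-Lipschitz whenever $r$ and $q$ are admissible. The auxiliary dynamics are bounded by a constant $C_0$, are $C_0$-Lipschitz in all arguments, and have compact input sets in the ball of radius $C_0$ in $\R^\kappa$. The \emph{error} is the supremum, over admissible $r$ and $q$, of the distance between $V_{\varphi_\eta}(0)$ and the last entry at $(0,0)$.
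\end{definition}

This allows the operations in the RAA and RR formulas, as well as clocks, stamps, additional controlled states, and finitely many iterations of a cyclic system. Below, $C_0$ is fixed as $\ep\to0$. It is arbitrary in (b) and (c), and depends only on \eqref{eq:sys} in (a).

\begin{theorem}\label{thm:lower}
For the system \eqref{eq:sys} and the task $\varphi_\eta$, the following hold.

(a) If $0<\eta\le1$, there are decompositions of dimension $3+4\lceil6/\eta\rceil$ with error at most $\ep$ and size $O(\ep^{-2})$.

(b) Let $0<\eta\le1$ and $\beta\ge1$. If for all small $\ep$ there are decompositions of dimension $\kappa$ with error at most $\ep$ and size $O(\ep^{-\beta})$, then $\kappa\ge1/(400\beta\eta)$.

(c) Let $\eta=0$ and fix $\kappa$. For all small $\ep$, every decomposition of dimension $\kappa$ with error at most $\ep$ has size at least $\exp(\ep^{-1/6})$. In particular, $\varphi_0$ has no exact decomposition of any dimension and size.
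\end{theorem}
\begin{proof}See appendix.\end{proof}

Thus the order $1/\eta$ of the number of stamps cannot be improved at a fixed polynomial rate. Moreover, no identity within Definition \ref{def:dec} can replace \eqref{eq:oneplayer} when an adversary is present. No unproved complexity assumption is used. The theorem does not address methods that apply general arithmetic to the predicates or insert them into the auxiliary dynamics.

\section{Applications to Optimal Dosing}\label{sec:apps}

Consider a pharmacokinetic model satisfying Assumptions \ref{as:1} and \ref{as:2}. Let $r>0$ indicate a therapeutic concentration and $q>0$ a non-toxic one. Both examples below are analytical.

\subsection{Example 1: Sustained exposure}
Suppose the concentration must remain therapeutic for an uninterrupted period $\eta$, and no toxic episode may last that long. This is the formula
\[
\F_{[0,T-\eta]}\G_{[0,\eta]}\,r\ \wedge\ \G_{[0,T-\eta]}\F_{[0,\eta]}\,q.
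\]
It is $\eta$-windowed with two atoms. Theorem \ref{thm:stl} gives its exact worst-case margin with $4\lceil2T/\eta\rceil$ stamps. No bound on the number of threshold crossings is needed.

\subsection{Example 2: Delayed safety requirements}
A protocol may count a therapeutic peak only if toxicity is absent during a later follow-up period. This has the form $\varphi_0$. By Theorem \ref{thm:lower}(c), some linear models admit no exact decomposition of it in the sense of Definition \ref{def:dec}.

A timing tolerance restores Theorem \ref{thm:stl}. Take any STL formula of horizon at most $T-\eta$, with its negations pushed to the predicates. Replacing every $p$ by $\G_{[0,\eta]}p$ gives a windowed formula whose value is no larger. Replacing every $p$ by $\F_{[0,\eta]}p$ gives one whose value is no smaller. If the predicates are $L$-Lipschitz in time along trajectories, each replacement changes the robustness, and hence the value, by at most $L\eta$.

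\section{Conclusions}

Cycles and time stamps extend exact adversarial decomposition from dual-objective tasks to all windowed STL formulas. For the delayed RAA task, within Definition \ref{def:dec}, the dimension needed at a fixed polynomial rate grows as the inverse of the window length, and no finite exact decomposition exists at length zero. The window condition is sufficient but not necessary, as the RAA task shows for predicates and the results of \cite{Mono} show for certain nestings. A classification of the remaining STL formulas is open. So is the question of how far the number of modes in Theorem \ref{thm:stl} can be reduced.

\appendix

Trajectories that start in a bounded set are uniformly bounded and uniformly Lipschitz, so they lie in a compact set of paths.

We also use the standard comparison of starting times $t\le t'$. A strategy from $t'$ extends to one from $t$ by playing a constant disturbance first. A strategy from $t$ restricts to one from $t'$ by fixing the control on $[t,t')$. Matched trajectories use the same inputs after $t'$, so by Gronwall's inequality they are uniformly close when their initial data are close. Hence a jointly continuous payoff has a jointly continuous value (compare \cite[Lemma 1]{GRA}).

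\begin{lemma}\label{lem:osc}
Let $U$ and $U'$ be two families, and suppose that $(\Gamma^NU)_m-(\Gamma^NU')_m>\delta>0$ at $(x,t,\theta)$. Then there are a trajectory from $(x,t)$ and $\lfloor N/|M|\rfloor$ subintervals of $[t,T]$ with disjoint interiors, on each of which some guard varies by more than $\delta$.
\end{lemma}

\begin{proof}
Choose $c$ with $(\Gamma^NU')_m<c<c+\delta<(\Gamma^NU)_m$. Put $X=\Gamma^{N-1}U$ and $X'=\Gamma^{N-1}U'$. Take a strategy that keeps the GRA payoff built from $X'$ below $c$. Against it, take a control that makes the payoff built from $X$ exceed $c+\delta$. Along the resulting trajectory there is an $s$ such that $\tilde q_m[X]>c+\delta$ on $[t,s]$, and either $\tilde r_m[X](s)>c+\delta$, or $s=T$ and $h_m>c+\delta$.

Suppose that $\tilde q_m[X'](\tau)<c$ for some $\tau\in[t,s]$. At that time, some penalty edge has $g_e<c$ and $X'^e<c$. Since $\tilde q_m[X](\tau)>c+\delta$, it also has $X^e>c+\delta$.

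Otherwise $\tilde q_m[X']\ge c$ on $[t,s]$. Then $\tilde r_m[X'](s)<c$, and also $h_m<c$ if $s=T$. It follows that $\tilde r_m[X](s)>c+\delta$. So at time $s$ some reward edge has $g_e>c+\delta$ and $X^e>c+\delta$, and this edge must have $X'^e<c$.

In both cases, crossing the edge reproduces the initial inequalities with $N-1$ in place of $N$ and the same $c$. Repeating, we obtain a walk of $N$ edges, crossed at nondecreasing times along one trajectory. When crossed, reward guards exceed $c+\delta$ and penalty guards are below $c$. Split the walk into groups of $|M|$ consecutive edges. Each full group contains a cycle. By the cycle condition, some guard takes both kinds of value during the time spanned by that group.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
(a) For $x$ in a bounded set, uniform continuity bounds the lengths of the intervals in Lemma \ref{lem:osc} below by a positive number depending on $\delta$. Hence $\Gamma^NU-\Gamma^NU'\to0$, uniformly in such $x$ and in $U,U'$. Taking $U'=\Gamma^jU$ shows that the iterates are Cauchy. The GRA value is $1$-Lipschitz in its data on the reachable set, so their limit is a fixed point. Taking $U$ and $U'$ to be fixed points gives uniqueness. In the Lipschitz case, summing the variations in Lemma \ref{lem:osc} gives $\delta\lfloor N/|M|\rfloor\le LT$, which is the error bound.

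(b) Put $V_m=V[J_m]$. These functions are continuous. By (a), it suffices to prove $V_m=(\Gamma V)_m$ at each $(x,t,\theta)$. We adapt the switching arguments of \cite{Dual,Mono}.

\noindent($\le$) Let $(\Gamma V)_m<c<1$ and $\ep>0$. Choose $\alpha\in\Sigma_t$ that keeps the GRA payoff below $c$. Along a trajectory of $\alpha$, let $s$ be the first time at which $\tilde q_m[V]\le c$ or $g_m^+\ge c$. Both conditions are closed. Put $s=T$ if neither occurs. There are three cases.
\begin{itemize}
\item If $\tilde q_m[V](s)\le c$, some penalty edge has $g_e(s)\le c$ and $V^e(s)\le c$.
\item If not, then $\tilde q_m[V]>c$ on $[t,s]$, so $\tilde r_m[V](s)<c$. If $g_m^+(s)\ge c$, some reward edge therefore has $V^e(s)<c$.
\item In the remaining case, $s=T$, $g_m^+(T)<c$ and $h_m<c$.
\end{itemize}
In the first two cases, take the first such edge in a fixed ordering. At time $s$, switch to a strategy, chosen in advance for each $(\bx(s),s,e)$, that ensures $J^e(s)\le c+\ep$. If $s=T$, this inequality already holds.

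The composite strategy is non-anticipative. Indeed, if two controls agree a.e.\ up to time $b$, their $\alpha$-trajectories agree on $[t,b]$. Then either neither switches before $b$, or both switch at the same time and state to the same strategy.

In the three cases, \eqref{eq:P2}, \eqref{eq:P1} and \eqref{eq:P4} respectively give $J_m(s)\le c+\ep$. If $s>t$, then $g_m^+\le c$ on $[t,s]$, so \eqref{eq:P3} gives $J_m(t)\le c+\ep$. Thus $V_m\le c+\ep$.

\noindent($\ge$) Let $-1<c<(\Gamma V)_m$ and $\sigma\in\Sigma_t$. There are a control and a time $s$ such that $\tilde q_m[V]>c$ on $[t,s]$, and either $\tilde r_m[V](s)>c$, or $s=T$ and $h_m>c$. Let $\tau$ be the first time in $[t,s]$ at which $g_m^-\le c$, or $\tau=s$ if there is none. One of the following holds.
\begin{itemize}
\item A penalty edge has $g_e(\tau)\le c$, and hence $V^e(\tau)>c$.
\item A reward edge has $g_e(\tau)>c$ and $V^e(\tau)>c$.
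\item We have $\tau=T$, $h_m>c$ and $g_m^-(T)>c$.
\end{itemize}
With the control fixed on $[t,\tau)$, the strategy $\sigma$ induces a non-anticipative strategy from $\tau$. In the first two cases, we can therefore continue the control so that $J^e(\tau)>c$. Now \eqref{eq:P2}, \eqref{eq:P1} and \eqref{eq:P4} respectively give $J_m(\tau)\ge c$. If $\tau>t$, then $g_m^-\ge c$ on $[t,\tau]$, so \eqref{eq:P3} gives $J_m(t)\ge c$. Since $\sigma$ was arbitrary, $V_m\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stl}]
We first replace $\sgn$ by a nondecreasing Lipschitz function $\chi:\R\to[-1,1]$ and construct payoffs that fit the modified graph.

\emph{Step 1: the payoffs.} Fix a path and a level $\lambda\in(-1,1)$. A \emph{visit} of a goal $i$ is a time with $g_i>\lambda$. A visit of a hazard $i$ is a time with $g_i<\lambda$. Given $(m,t,\theta)$, let $K_i^\lambda(t)$ be the closed convex hull of the record $P_i$ and the visits in $[t,T]$.

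The function $H$ is nondecreasing in the goal intervals and nonincreasing in the hazard intervals, under inclusion. Hence $\psi(\lambda):=\chi(H(K^\lambda(t)))$ is nonincreasing. Define
\[
J_m(\bx,t,\theta):=\sup\{\lambda\in(-1,1):\psi(\lambda)\ge\lambda\}.
\]
Then $\psi(\lambda)\ge\lambda$ below this number and $\psi(\lambda)<\lambda$ above it. For two such functions and their payoffs, it follows that
\begin{equation}\label{eq:cross}
\begin{aligned}
\psi\ge\psi'\text{ on }(-1,c)&\ \Rightarrow\ J\ge\min\{J',c\},\\
\psi\le\psi'\text{ on }(c,1)&\ \Rightarrow\ J\le\max\{J',c\}.
\end{aligned}
\end{equation}

\emph{Step 2: the payoffs fit.} An edge into the status \emph{in} adds the time $t$ to the hull of one sensor. This favors the controller for a goal and the adversary for a hazard. It changes nothing at levels for which $t$ is already a visit. An edge into the status \emph{out} changes no hull at time $t$. With \eqref{eq:cross}, these facts give \eqref{eq:P1} and \eqref{eq:P2}.

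For \eqref{eq:P3}, keep $m$ and $\theta$ fixed and let $t<s$. If sensor $i$ is \emph{in}, then $K_i^\lambda(t)\subset K_i^\lambda(s)$, with equality when every time in $[t,s]$ is a visit. Otherwise $K_i^\lambda(t)\supset K_i^\lambda(s)$, with equality when no time in $[t,s]$ is a visit.

If $\lambda<\min_{[t,s]}g_m^-$, equality holds for the goals that are \emph{in} and for the hazards that are not. The remaining inclusions give $H(K^\lambda(t))\ge H(K^\lambda(s))$. If $\lambda>\max_{[t,s]}g_m^+$, equality holds for the other two kinds of sensor, and the remaining inclusions give the reverse inequality. Now \eqref{eq:cross} yields \eqref{eq:P3}. The same comparison between $K^\lambda(T)$ and the records at time $T$ yields \eqref{eq:P4}.

For continuity, take two triples $(\bx,t,\theta)$ and $(\bx',t',\theta')$ whose times and stamps differ by at most $\ep$. Suppose also that, for all $i$ and $\tau$, the value of $g_i$ along $\bx$ at time $\max\{\tau,t\}$ is within $\ep$ of its value along $\bx'$ at time $\max\{\tau,t'\}$. As one triple tends to the other, we may let $\ep\to0$. For a goal, $K_i^\lambda$ lies in the closed $\ep$-neighborhood of the primed hull at level $\lambda-\ep$. For a hazard, the two hulls exchange roles. So the primed value of $H$ at level $\lambda-\ep$ is at least $H(K^\lambda)-\ep$. This gives $J'\ge J-(1+\operatorname{Lip}\chi)\ep$, and continuity follows by symmetry.

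\emph{Step 3: comparison with robustness.} Fix $x$ and $\delta>0$. Choose $0<\gamma\le\min\{1,\eta/2\}$ such that, along all trajectories from $(x,0)$, each predicate varies by at most $\delta$ in time $\gamma$. Take such a trajectory, the mode $m_0$ and $t=0$. We claim that the signals $\hat y_j$ formed from $K^\lambda(0)$ satisfy
\begin{equation}\label{eq:claim}
\begin{aligned}
y_j(s)>\lambda+\delta&\ \Rightarrow\ \hat y_j(s)\ge\gamma,\\
y_j(s)<\lambda-\delta&\ \Rightarrow\ \hat y_j(s)\le-\gamma.
\end{aligned}
\end{equation}
Consider an $\F$-atom with window $s+I_j=[s_1,s_2]$. In the first case, $p>\lambda$ at some $\tau\in[s_1+\gamma,s_2-\gamma]$. This time lies in some $Z_l$, so it is a visit of $(j,l)$. The overlap for that sensor is at least $\gamma$.

In the second case, no sensor $(j,l)$ has a visit in $[s_1-\gamma,s_2+\gamma]$. The visits of one sensor lie in $\{\zeta_l>-1\}$, an interval of length $\eta\le s_2-s_1$. They are therefore all on one side of the window, and the overlap is at most $-\gamma$. For a $\G$-atom, apply this argument to $-p$ and $-\lambda$. This proves \eqref{eq:claim}.

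Both implications in \eqref{eq:claim} are preserved by suprema and infima. They thus hold with $\rho_\varphi(0)$ in place of $y_j(s)$ and $H(K^\lambda(0))$ in place of $\hat y_j(s)$.

\emph{Step 4: removing the ramp.} Let $\chi^\pm(v):=\clip(2v/\gamma\pm1)$. Both functions equal $1$ for $v\ge\gamma$ and $-1$ for $v\le-\gamma$. By Step 3, the corresponding payoffs satisfy $|J^\pm_{m_0}(\bx,0,0)-\rho_\varphi(0)|\le\delta$. By Theorem \ref{thm:graph}(b), the corresponding solutions satisfy
\begin{equation}\label{eq:ramp}
|W^\pm_{m_0}(x,0,0)-V_\varphi(x)|\le\delta.
\end{equation}
We have $\chi^-\le\sgn\le\chi^+$, and $\Gamma$ is nondecreasing in both its argument and the terminal rewards. Iterating the three operators from a common family gives $W^-\le W\le W^+$. Since $W$ does not depend on $\delta$, the theorem follows.
\end{proof}

For Theorem \ref{thm:lower}, we convert a decomposition into a circuit and encode the clique problem in the game. A monotone Boolean circuit has only binary AND and OR gates. We use two results of \cite{AB} on the size of such circuits that decide, from the edge variables, whether a graph on $\nu$ vertices has a clique of size $\ell$:
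\begin{itemize}
\item for fixed $\ell\ge3$, the size is $\Omega\big((\nu/\log\nu)^\ell\big)$;
\item for $\ell=\lfloor\frac14(\nu/\log\nu)^{2/3}\rfloor$, it is $\exp\big(\Omega((\nu/\log\nu)^{1/3})\big)$.
\end{itemize}

\begin{lemma}\label{lem:circuit}
Take a decomposition of dimension $\kappa$ and size $\Lambda$, and let $0<\delta<1$. There is a circuit with $O((\Lambda^2/\delta)^{12\kappa})$ gates that computes its last entry at $(0,0)$ to within $\delta$ for all admissible $r,q$. The gates are binary minima, binary maxima and negations. The inputs are constants and values of $r$ and $q$ at fixed points. The implied constant depends only on $\kappa$ and $C_0$.
\end{lemma}

\begin{proof}
Use a grid with time step $\mu\le1$ dividing $T$ and space mesh $\mu^2$. We compute each entry at grid nodes. Steps of type 1 are inputs. For steps of type 2, we round $\pi(z)$ to a node or restrict the maximum to nodes, where needed. This costs an error $O(\Lambda\mu)$.

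For a step of type 3 with dynamics $\tilde f$, choose $\mu$-nets in the input sets, each with $O(\mu^{-\kappa})$ points. Consider the finite game in which the controller picks $\hat u$, the adversary then picks $\hat d$, and the state moves from $\hat z$ to a node $\hat z'$ nearest to $\hat z+\mu\tilde f(\hat z,\hat u,\hat d,t)$. Its GRA value satisfies
\[
\hat w=\min\Big\{w_j,\max\Big\{w_i,\max_{\hat u}\min_{\hat d}\hat w(\hat z',t+\mu)\Big\}\Big\},
\]
with $\hat w=\min\{w_j,\max\{w_i,w_l\}\}$ at time $T$.

We compare the two games by the extremal shift method \cite{KS}. At the start of a time step, let $\xi$ be the continuous state minus the grid state. Put $Q(u,d):=\langle\xi,\tilde f(\hat z,u,d,t)\rangle$. All extrema below are over the nets.
\begin{itemize}
\item To imitate a grid adversary, give it a $\hat u$ maximizing $\min_dQ$ and let it answer $\hat d$. In the continuous game, answer $\bu(\tau)$ with the first minimizer of $Q(\bu(\tau),\cdot)$. This is a non-anticipative strategy with measurable outputs.
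\item To imitate a grid controller that plays $\hat u$, give it a $\hat d$ maximizing $Q(\hat u,\cdot)$. In the continuous game, hold a control minimizing $\max_dQ$. Against a non-anticipative strategy, this defines a control step by step.
\end{itemize}
In both cases, $Q(\bu(\tau),\bd(\tau))\le Q(\hat u,\hat d)+O(\mu\|\xi\|)$ throughout the step. The next discrepancy therefore satisfies
\[
\|\xi'\|^2\le(1+O(\mu))\|\xi\|^2+O(\mu^2).
\]
So the paths stay within $O(\sqrt\mu)$ of each other. The payoffs, and hence the values, differ by $O(\Lambda\sqrt\mu)$.

Every grid operation is $1$-Lipschitz in the supremum norm of its inputs. The total error is thus $O(\Lambda^2\sqrt\mu)$, which is at most $\delta$ for a suitable $\mu$ of order $(\delta/\Lambda^2)^2$.

Working back from the output, each entry increases the radius of the nodes that we need by $O(\Lambda)$. All of them therefore lie within radius $O(\Lambda^2)$. There are at most $\Lambda$ entries, $O((\Lambda^2/\mu^2)^\kappa/\mu)$ nodes per entry, and $O(\Lambda\mu^{-2\kappa})$ gates per node. Since $\Lambda^2=O(\mu^{-1/2})$, the product is $O(\mu^{-6\kappa})$.
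\end{proof}

\begin{lemma}\label{lem:clique}
Let $3\le\ell\le\nu$ and $0\le\eta\le1/(10\ell)$, and put $\ep_0=1/(200\ell\nu)$. For graphs $\mathcal G$ on $\{1,\dots,\nu\}$, there are nonnegative admissible predicates $r$ and $q_{\mathcal G}$ such that:
\begin{enumerate}
\item $r$ does not depend on $\mathcal G$;
\item for each fixed $(x,t)$, the truth value of $q_{\mathcal G}(x,t)>\ep_0/2$ is a constant or a single edge variable;
\item $V_{\varphi_\eta}(0)=\ep_0$ if $\mathcal G$ has an $\ell$-clique, and $V_{\varphi_\eta}(0)=0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
The controller will name $\ell$ vertices through the times at which it hits the target. The adversary will then name a non-adjacent pair, and the controller must exhibit a hit that disagrees with this pair.

\emph{Construction.} Put $\varrho=1/(10\ell)$ and $\Delta=\varrho/\nu=20\ep_0$. For $1\le i\le\ell$ and $1\le v\le\nu$, define
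\begin{gather*}
t_i=\tfrac12+(5i-2)\varrho,\qquad T_i=[t_i,t_i+\varrho],\\
t_{i,v}=t_i+(v-\tfrac12)\Delta.
\end{gather*}
The intervals $T_i$ lie in $[\frac12+3\varrho,1-\varrho]$ and are separated by gaps of length $4\varrho$. Let $\mathcal L_i$ be the segment $\{(2(t-t_i),t):t\in T_i\}$, and put
\[
r(x,t):=\big(\ep_0-\min_i\dist((x_1,t),\mathcal L_i)\big)_+.
\]
Next define
\[
S_{i,v}:=\{t_{i,v'}:v'>v\}\cup\{t_{i,v'}-\eta:v'<v\}.
\]
For $s\in S_{i,v}$, the interval $[s,s+\eta]$ lies within $\varrho$ of $T_i$ and at distance at least $\Delta$ from $t_{i,v}$. Every $t_{i,v'}$ with $v'\ne v$ belongs to one such interval.

A \emph{challenge} is a tuple $c=(i,v,i',v')$ with $i<i'$. It is \emph{active} if $v$ and $v'$ are equal or non-adjacent. Put $z_c=(t_{i,v},t_{i',v'})$ and $S_c=S_{i,v}\cup S_{i',v'}$, and define
\begin{align*}
q_c(x)&:=\max\{\|(x_2,x_3)-z_c\|,\ \ep_0-\dist(x_1,S_c)\},\\
q_{\mathcal G}(x,t)&:=\Big(\min\Big\{\ep_0,\ \ep_0+t-1-x_1,\\
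&\qquad\qquad\ \ep_0+x_1+2-t,\ \min_{c\text{ active}}q_c(x)\Big\}\Big)_+.
\end{align*}
Both predicates are admissible and take values in $[0,\ep_0]$. The points $z_c$ are at least $\Delta$ apart, so at a given $x$ at most one challenge has $q_c(x)\le\ep_0/2$. This proves property 2.

The state is constant after time $\frac32$. If it equals $x$ there, then for $s\in[\frac12,1]$,
\begin{equation}\label{eq:window}
\min_{[s+1,s+2]}q_{\mathcal G}=\Big(\min\Big\{\ep_0-|s-x_1|,\min_{c\text{ active}}q_c(x)\Big\}\Big)_+.
\end{equation}

\emph{If there is a clique.} Let $v_1,\dots,v_\ell$ be its vertices. The controller places $(\bx_1,t)$ on $\mathcal L_i$ at time $t_{i,v_i}$ for each $i$. This is feasible because the required positions lie in $[0,2\varrho]$. It then waits until time $\frac54$, when $(\bx_2,\bx_3)$ is final.

At most one active challenge $c=(i,v,i',v')$ has $z_c$ at distance less than $\Delta/2$ from this point. If there is one, then $v\ne v_i$ or $v'\ne v_{i'}$. So for some $s\in S_c$, the interval $[s,s+\eta]$ contains a time with $r=\ep_0$. If there is none, take $s=t_{1,v_1}$. The controller moves $\bx_1$ to $s$ by time $\frac32$. By \eqref{eq:window}, the payoff is $\ep_0$.

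\emph{If there is no clique.} Call $\tau$ an \emph{$i$-hit} if $(\bx_1(\tau),\tau)$ is at distance less than $\ep_0$ from $\mathcal L_i$. Such a time is within $\ep_0$ of $T_i$, hence before time $1$, and satisfies $|\bx_1(\tau)-2(\tau-t_i)|<3\ep_0$. Since $|\dot\bx_1|\le1$ on $[0,1]$, any two $i$-hits differ by less than $6\ep_0$.

At time $1$, the adversary chooses $v_i$ so that $t_{i,v_i}$ is nearest to the infimum of the $i$-hits, or sets $v_i=1$ if there are none. Every $i$-hit is then within $\Delta/2+7\ep_0=17\ep_0$ of $t_{i,v_i}$. As there is no clique, some challenge $c=(i,v_i,i',v_{i'})$ is active. The adversary steers $(\bx_2,\bx_3)$ to $z_c$. With fixed tie-breaking, this strategy is non-anticipative.

Suppose that some $s\in[0,1]$ gives a positive payoff. Then $[s,s+\eta]$ contains a hit $\tau$, which forces $s\ge\frac12$. By \eqref{eq:window}, $|s-x_1|<\ep_0$ and $\dist(x_1,S_c)<\ep_0$. So $|s-s'|<2\ep_0$ for some $s'\in S_c$, say $s'\in S_{i,v_i}$. It follows that $\tau$ is within $\varrho+2\ep_0$ of $T_i$, so it must be an $i$-hit. It also follows that $|\tau-t_{i,v_i}|>\Delta-2\ep_0=18\ep_0$. This is a contradiction, so the value is $0$.
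\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Here constants may depend on $\eta$. Use the graph of Theorem \ref{thm:stl}, with $A=2$ and the ramp $\chi^+$. The predicates and guards are Lipschitz along trajectories, uniformly over admissible $r,q$. By \eqref{eq:ramp} and Theorem \ref{thm:graph}(a), we obtain error $\ep$ with $\gamma$ of order $\ep$ and $N=O(1/\ep)$ iterations from the zero family.

Extend the terminal rewards to all real stamps by the same formulas. This changes no iterate on $\Theta$. Treat the stamps as states with zero dynamics. Each iteration then consists of a bounded number of steps of Definition \ref{def:dec}, in dimension $3+4\lceil6/\eta\rceil$.

It remains to bound the Lipschitz constants. The guards and terminal rewards are $O(1/\ep)$-Lipschitz in $(x,\theta)$ for the maximum norm. The dynamics \eqref{eq:sys} do not depend on the state, and writing stamps is nonexpansive in this norm. So every iterate has the same bound. Passing from $W$ to $W^e$ adds $O(1/\ep)$ to the Lipschitz constant in time. Taking a GRA value also adds $O(1/\ep)$, because matched trajectories from times $t$ and $t'$ differ by $O(|t-t'|)$. All entries are therefore $O(N/\ep)=O(\ep^{-2})$-Lipschitz.

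For (b) and (c), take $\ell$, $\nu$ and $\ep_0$ as in Lemma \ref{lem:clique}, and a decomposition of size $\Lambda$ with error at most $\ep\le\ep_0/5$. Apply Lemma \ref{lem:circuit} with $\delta=\ep$. On the predicates $r,q_{\mathcal G}$, the output of the circuit exceeds $\ep_0/2$ exactly when $\mathcal G$ has an $\ell$-clique.

Push the negations to the inputs, which at most doubles the size. Replace the value of each gate by the truth value of ``it exceeds $\ep_0/2$.'' Minima become AND gates and maxima become OR gates. A negated predicate value becomes the constant false, since the predicates are nonnegative. By Lemma \ref{lem:clique}, every other input becomes a constant or an edge variable. We obtain a monotone circuit for $\ell$-clique of size
\begin{equation}\label{eq:size}
O\big((\Lambda^2/\ep)^{12\kappa}\big).
\end{equation}

(b) Let $\ell=\lfloor1/(10\eta)\rfloor$. If $\ell<3$, the claim follows from $\kappa\ge1$. Otherwise let $\nu\to\infty$ with $\ep=\ep_0/5$. Then \eqref{eq:size} is $O(\nu^{36\beta\kappa})$, so the first bound of \cite{AB} gives $\ell\le36\beta\kappa$. Hence $1/(10\eta)<\ell+1\le37\beta\kappa$.

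(c) Given small $\ep$, put $\nu=\lfloor(1000\ep)^{-3/5}\rfloor$ and $\ell=\lfloor\frac14(\nu/\log\nu)^{2/3}\rfloor$. Lemma \ref{lem:clique} applies because $\eta=0$, and $\ep_0\ge\nu^{-5/3}/200\ge5\ep$. Comparing \eqref{eq:size} with the second bound of \cite{AB} gives $\log\Lambda\ge\ep^{-1/5+o(1)}$. This exceeds $\ep^{-1/6}$ for small $\ep$. An exact decomposition would have one finite size and error at most $\ep$ for every $\ep$, which is impossible.
\end{proof}

\end{document}
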